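\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\operatorname{Rad}}

\title{Limits of Dimension Reduction for Manhattan Distances with\\ Arbitrary Norms and Interval Quasimetric Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Johnson--Lindenstrauss lemma fits the Euclidean distances among $n$ points into $O(\log n)$ latent dimensions. Manhattan ($\ell_1$) distances admit no such reduction inside $\ell_1$. This leaves the possibility that a better norm, or a nonlinear head such as the Interval Quasimetric Embedding (IQE), would succeed. We show that neither does. We construct an $n$-point subset of $\ell_1$ whose constant-distortion embeddings into \emph{any} normed space, even one designed for it, need dimension $\exp(\Omega((\log n/\log\log n)^{1/4}))$. For IQEs, the exponent $1/4$ improves to $1/2$. In dimension at most $\exp((\log n)^{o(1)})$, every norm and every IQE distorts this set by at least $(\log n)^{1/2-o(1)}$. The last exponent is optimal, since Euclidean embeddings achieve $O(\sqrt{\log n})$. Our main tool is a small point set on which Lipschitz maps average to bounded linear operators on an exponentially larger space.
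\end{abstract}

\noindent\textbf{Keywords:} Dimension Reduction, Quasimetrics, Metric Embeddings, Representation Geometry

\section{Introduction}\label{sec:intro}

Many distances are sums of small independent costs: the blocks walked in a city, the switches flipped on a panel, the attributes on which two records differ. These are Manhattan, or $\ell_1$, distances. They are among the simplest geometries that a learned distance model should be able to represent.

Such a model has an encoder, which maps data to latent vectors, and a \emph{head}, which maps two latent vectors to a distance. Several heads enforce the triangle inequality and are universal approximators. Examples are Deep Norm and Wide Norm \citep{pitis}, the Metric Residual Network (MRN) of \citet{liu} as corrected by \citet{iqe}, and IQE-maxmean \citep{iqe}. However, the known guarantees spend about one latent coordinate per data point. A latent representation is only useful if it can be much smaller than that.

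For Euclidean data, $O(\log n)$ coordinates suffice \citep{jl}. For general metrics, every norm needs polynomially many at constant distortion \citep{matousek}. Manhattan distances lie between these cases. They need polynomial dimension when the head is the $\ell_1$ norm itself \citep{bc}. But the hard instances behind that result are planar, so they fit with constant distortion into $O(\log n)$ dimensions of $\ell_\infty$ \citep{klmn}, and hence of IQE-maxmean. It is therefore natural to ask:
\begin{quote}
\emph{Can all $n$-point Manhattan distances be represented with constant distortion in polylogarithmic dimension, by an IQE or by a norm chosen for the data?}
\end{quote}

We prove that they cannot. To our knowledge, no superpolylogarithmic lower bound was known for either kind of head. We also determine the exponent of the distortion that low dimension forces. On worst-case Manhattan data in polylogarithmic dimension, no norm and no IQE improves on the Euclidean guarantee by more than a factor $(\log n)^{o(1)}$.

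Section~\ref{sec:heads} defines the heads that we cover. Section~\ref{sec:hard} gives the construction and the results. Complete proofs are in the appendices.

\section{Latent Heads and Their Width}\label{sec:heads}

Write $t^+=\max(t,0)$. A function is \emph{sublinear} if it is subadditive and positively homogeneous. An \emph{asymmetric norm} is a nonnegative sublinear function on $\R^m$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Standard Head]\label{def:head}
A \emph{standard head of width $m$} is a function of $u,v\in\R^m$ of the form
\begin{equation}\label{eq:head}
 d(u,v)=\Phi\big(\kappa_1(d_1(u,v)),\dots,\kappa_k(d_k(u,v))\big),\qquad k\le m,
\end{equation}
with the following parts.
\begin{itemize}
\item (components) Each $d_i$ is either $\psi_i(v-u)$ for an asymmetric norm $\psi_i$, or an \emph{interval component}
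$\big|\bigcup_{j\in S_i}[u_j,\max(u_j,v_j)]\big|$ for a set $S_i$ of coordinates. Here $|\cdot|$ is Lebesgue measure.
\item (activations) Each $\kappa_i\colon[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\kappa_i(0)=0$.
\item (reduction) $\Phi\colon[0,\infty)^k\to[0,\infty)$ is sublinear and nondecreasing in each argument.
\end{itemize}
The head is \emph{coordinatewise} if every $d_i$ is an interval component or equals $\sum_{j\in S_i}(v_j-u_j)^+$.
\end{definition}

Every norm on $\R^m$ gives a standard head of width $m$, however many parameters it has. IQE-sum and IQE-maxmean are coordinatewise heads whose width is their total latent dimension. The same holds, after negating the latents, for the Poisson Quasimetric Embedding PQE-LH \citep{pqe}. For Deep Norm and Wide Norm with concave activations, the width also counts the components. For MRN, it counts the outputs of the two projection networks. We take Deep Norm and MRN with the corrections of \citet[Appendix C]{iqe} unless we say otherwise.

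\begin{definition}[Distortion]
An encoder $f\colon\X\to\R^m$ of a set $\X\subset\ell_1$ has distortion at most $D$ under $d$ if, for some $\lambda>0$,
\[
 \|x-y\|_1/D\;\le\;\lambda\, d(f(x),f(y))\;\le\;\|x-y\|_1\qquad\text{for all }x,y\in\X.
\]
\end{definition}

The encoder is an arbitrary function, and both the encoder and the head may depend on $\X$. Table~\ref{tab:summary} compares the resulting requirements on width.

\begin{table}[t]
\centering\small
\begin{tabular}{lcll}
\toprule
Head & Triangle Ineq. & Width & Source\\
\midrule
$\ell_1$ norm & yes & needs $n^{\Omega(1)}$ & \citet{bc}\\
IQE-sum, IQE-maxmean, PQE-LH & yes & needs $\exp(\Omega(\Lambda_n^{1/2}))$ & \textbf{this paper}\\
Any norm or asymmetric norm & yes & needs $\exp(\Omega(\Lambda_n^{1/4}))$ & \textbf{this paper}\\
Deep Norm, Wide Norm, MRN & yes & needs $\exp(\Omega(\Lambda_n^{1/4}))$ & \textbf{this paper}\\
\midrule
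Uncorrected MRN (squared $\ell_2$) & no & $O(\log n)$ suffices & Section~\ref{sec:results}\\
\bottomrule
\end{tabular}
\caption{Width for representing worst-case $n$-point subsets of $\ell_1$ with constant distortion. Here $\Lambda_n=\log n/\log\log n$.}
\label{tab:summary}
\end{table}

\section{Hard Manhattan Distances}\label{sec:hard}

For \emph{linear} encoders there is a classical obstruction. Let $L_1(\Omega)$ denote the real functions on a finite set $\Omega$, with norm $\|x\|_{L_1}=\E_\omega|x(\omega)|$. For $z\in\{\pm1\}^q$, the function $\omega\mapsto\langle z,\omega\rangle$ has norm about $\sqrt q$ in $L_1(\{\pm1\}^q)$. By a theorem of \citet{pisier80}, a linear contraction from this space into any $m$-dimensional normed space shrinks these functions to average norm $O(\log m)$.

To use this against nonlinear encoders, we need a finite set that forces them to behave linearly. The usual choice is a fine grid, over which one averages the derivative. But the ambient dimension is $2^q$, so a grid has doubly exponentially many points, and the resulting bound is trivial. We replace the one large grid by a tree of small grids.

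\paragraph{A Tree of Grids.}
Let $J,p\ge1$ and $\Omega=\{\pm1\}^J$. Fix any functions $\phi_1,\dots,\phi_p\colon\Omega\to\{\pm1\}$, and write $\phi(a)=\sum_ia_i\phi_i$. For a sign word $w$ of length $|w|\le J$, let $\one_w$ be the indicator of the points of $\Omega$ that begin with $w$. The words form a binary tree in which $w$ has children $w+$ and $w-$. For a leaf $\omega\in\Omega$, let $\mathcal N(\omega)$ be the set of the $2J+1$ words that are prefixes of $\omega$ or siblings of such prefixes. Put
\[
 M=11Jp^2,\qquad h_j=M^{-2j},\qquad B=\{0,\dots,M^3-1\}^p .
\]
The \emph{tree of grids} is the following subset of $L_1(\Omega)$:
\begin{equation}\label{eq:grid}
 \mathcal G=\Big\{\phi(b)+\sum_{w\in\mathcal N(\omega)}h_{|w|+1}\,\phi(a_w)\one_w\;:\;
 \omega\in\Omega,\ \ b,a_w\in\{-2M^3,\dots,2M^3\}^p\Big\}.
\end{equation}
Each point uses only one branch of the tree. Therefore
\begin{equation}\label{eq:size}
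 |\mathcal G|\le2^J(4M^3+1)^{p(2J+2)},\qquad\text{so}\qquad\log|\mathcal G|\le CpJ\log M .
\end{equation}
The ambient dimension $2^J$ enters $\log|\mathcal G|$ only through $J$.

\paragraph{Why One Branch at a Time Suffices.}
At a node $w$, a direction $v\one_w$ splits into $v\one_{w+}+v\one_{w-}$. Each grid is much finer than the one above it, so averaged derivatives split in nearly the same way. Doing this for all $v$ in the span of the $\phi_i$ takes only $2p$ new grid dimensions. After the split, the two halves have disjoint supports, and no further consistency between them is needed. The averaged derivatives at the leaves then assemble into one linear operator on all of $L_1(\Omega)$.

\subsection{Theoretical Results on Dimension Reduction}\label{sec:results}

The first theorem makes this precise, and the second gives the lower bounds. We sketch the arguments here and prove them in Appendix~\ref{apd:proofs}.

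\begin{theorem}[Linearization on Few Points]\label{thm:lin}
Let $Y$ be a vector space with a seminorm, and let $F\colon\mathcal G\to Y$ be $1$-Lipschitz for the $L_1$ distance. There are linear maps $T_b\colon L_1(\Omega)\to Y$ of norm at most $1$, indexed by $b\in B$, such that for every $\theta\in\{\pm1\}^p$ and $v=\phi(\theta)$,
\begin{equation}\label{eq:lin}
 \E_{b\in B}\frac{\|F(\phi(b)+M^2v)-F(\phi(b))\|}{M^2}\;\le\;\E_{b\in B}\|T_bv\|+1 .
\end{equation}
\end{theorem}

\begin{theorem}[Width and Distortion for Manhattan Distances]\label{thm:main}
For every $n\ge16$ there is an $n$-point set $\X_n\subset\ell_1$ with the following property. Write $\Lambda_n=\log n/\log\log n$. If some encoder of $\X_n$ has distortion $D$ under a standard head of width $m$, then for every integer $s\ge1$,
\begin{equation}\label{eq:main}
 D\;\ge\;c_s\,\frac{\Lambda_n^{\,s/(2s+2)}}{\big(\log(m\log n)\big)^{s}},
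\end{equation}
where $c_s>0$ depends only on $s$. If the head is coordinatewise, then also
\begin{equation}\label{eq:maincoord}
 D\;\ge\;c\,\frac{\Lambda_n^{1/4}}{\sqrt{\log(m\log n)}} .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Split $\omega\in\{\pm1\}^{qs}$ into $s$ blocks of length $q$. Apply Theorem~\ref{thm:lin} to the directions $\prod_{r=1}^s\langle z^r,\omega^r\rangle$, which span $p=q^s$ dimensions. Each has norm at least $(q/3)^{s/2}$. Applying Pisier's theorem in every block shrinks them to $(C\log 2m)^s$ on average, while $\log n\approx q^{s+1}\log q$. This handles norms. On our set, and at the one scale that matters, every standard head can be replaced by a norm with a polynomial increase in dimension.
\end{proof}

\begin{corollary}[Constant Distortion]\label{cor:const}
Every normed space that contains $\X_n$ with distortion $D$ has dimension at least $\exp(c\Lambda_n^{1/4}/D)/\log n$. The same bound holds for the width of every standard head. IQE-sum, IQE-maxmean and PQE-LH need latent dimension at least $\exp(c\Lambda_n^{1/2}/D^2)/\log n$.
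\end{corollary}

\begin{corollary}[Optimal Exponent in Low Dimension]\label{cor:tight}
Suppose $C\log n\le m\le\exp((\log n)^{o(1)})$. Let $D(n,m)$ be the worst case, over $n$-point subsets of $\ell_1$, of the best distortion achievable with a standard head of width $m$. Then
\[
 (\log n)^{1/2-o(1)}\;\le\;D(n,m)\;\le\;C\sqrt{\log n}.
\]
The same bounds hold if only norms, only the Euclidean norm, or only IQE-sum heads are allowed.
\end{corollary}

The upper bound in Corollary~\ref{cor:tight} follows from \citet{cnr}. The lower bound is our contribution.

\paragraph{Relation with IQE.} Given enough coordinates, both IQE variants represent every finite subset of $\ell_1$ exactly. Corollary~\ref{cor:const} shows that polylogarithmically many coordinates cannot be enough, however they are divided into components. The targets here are symmetric, so asymmetry is not the cause.

\paragraph{Relation with MRN.} The original MRN contains a squared Euclidean term. \citet{iqe} remove the square to restore the triangle inequality. The square root of an $\ell_1$ distance is Euclidean, so the Johnson--Lindenstrauss lemma lets the original head represent $\X_n$ with distortion $1+\epsilon$ at width $O(\epsilon^{-2}\log n)$. The corrected head needs superpolylogarithmic width at any constant distortion.

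\paragraph{Deep Norm and Wide Norm.} These heads use many parameters to learn the latent geometry. Theorem~\ref{thm:main} allows a norm of unlimited complexity, so more parameters at the same width do not avoid the bound.

\section{Related Works}\label{sec:related}

\paragraph{Dimension Reduction.} \citet{bc} showed that distortion $D$ inside $\ell_1$ can require dimension $n^{\Omega(1/D^2)}$. Shorter proofs are due to \citet{leenaor} and \citet{regev}, and \citet{nps} extended the bound to subspaces of the nuclear norm. These arguments use special properties of the target norm. For arbitrary target norms, \citet{matousek} and \citet{naor17} proved polynomial lower bounds for general metrics. The first uses a counting argument that the short sketches of $\ell_1$ metrics \citep{indyk} rule out here. The second uses expanders, which are far from $\ell_1$. On the positive side, \citet{aln} embedded $n$-point subsets of $\ell_1$ into Euclidean space with distortion $O(\sqrt{\log n}\log\log n)$, and \citet{cnr} removed the last factor. \citet{naor18} surveys the area.

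\paragraph{Linearization and $K$-Convexity.} Obtaining linear maps by averaging Lipschitz maps is a classical method, made quantitative by \citet{bourgain}. Like \citet{gns}, we keep a whole family of derivatives instead of selecting one. Refining a set recursively so that an embedding produces a martingale is familiar from diamond graphs \citep{ostrovskii}. Our construction refines a $p$-dimensional space of directions at once. The linear estimates that we need are the $K$-convexity bounds of \citet{pisier80,pisier81}. Related rank bounds for operators on $L_1$ go back to \citet{fjs}.

\paragraph{Latent Quasimetrics.} The guarantees for PQE and IQE-sum rest on the quasipartitions of \citet{mss}, whose analysis was sharpened by \citet{anfiltser}. Those results bound distortion when the dimension is large. \citet{gokhale} give low-dimensional reachability embeddings for digraphs of small treewidth. Our results concern distances and show that a simple target geometry need not give a small latent dimension.

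\section{Discussion}\label{sec:discussion}

Manhattan distances have no Johnson--Lindenstrauss lemma in any norm, and interval components do not provide one. In low dimension, the best distortion is $(\log n)^{1/2-o(1)}$ for the whole class of standard heads.

Two questions remain. First, we do not know the optimal dimension at constant distortion. For arbitrary norms it lies between our bound and the $n^{O(1/D)}$ of \citet{matousek}. Second, our theorems cover the heads of Definition~\ref{def:head}, and make no claim about PQE-GG or about arbitrary quasimetrics on $\R^m$. Any head that obeys the triangle inequality and compresses all Manhattan distances would need a different design. Our bounds are also worst-case and asymptotic, so they do not conflict with the good empirical results reported for IQEs.

\appendix

\section{The Linear Obstruction}\label{apd:linear}

For $t\colon\{\pm1\}^q\to\R^m$, write $\hat t(i)=\E_\omega[\omega_it(\omega)]$. The \emph{Rademacher projection} of $t$ is
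\[
 (\Rad t)(z)=\sum_{i=1}^qz_i\hat t(i)=\E_\omega\big[\langle z,\omega\rangle\,t(\omega)\big].
\]
A seminorm on $\R^m$ is \emph{unconditional} if it is invariant under sign changes of the coordinates. Both estimates below are due to \citet{pisier80,pisier81}. We include proofs for completeness. The second uses the comparison of positively and negatively correlated Gaussians from \citet{cr}.

\begin{lemma}[Arbitrary Seminorms]\label{lem:pisier}
For every seminorm on $\R^m$ and every $t$,
\[
 \big(\E\|\Rad t\|^2\big)^{1/2}\le4\lceil\log_2(2m)\rceil\,\big(\E\|t\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Passing to a quotient, we may assume that $\|\cdot\|$ is a norm. John's theorem gives a Euclidean norm with $|y|\le\|y\|\le\sqrt m\,|y|$. Write $\|t\|_{L_2}=(\E\|t\|^2)^{1/2}$. Let $t_j$ be the part of $t$ of Fourier degree $j$, and let $r=\lceil\log_2(2m)\rceil$.

For $|\rho|\le1/2$, the function $\sum_j\rho^jt_j$ is an average of translates of $t$, so its $L_2$ norm is at most $\|t\|_{L_2}$. Orthogonality in the Euclidean norm gives
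\[
 \Big\|\sum_{j>r}\rho^jt_j\Big\|_{L_2}\le\sqrt m\,2^{-r}\|t\|_{L_2}\le\|t\|_{L_2}.
\]
Hence $P(\rho)=\sum_{j\le r}\rho^jt_j$ has norm at most $2\|t\|_{L_2}$ on $[-1/2,1/2]$. By Bernstein's inequality, a real polynomial $Q$ of degree at most $r$ satisfies $|Q'(0)|\le2r\max_{|\rho|\le1/2}|Q(\rho)|$. Apply this to the composition of $P$ with a norming functional for $P'(0)=\Rad t$.
\end{proof}

\begin{lemma}[Unconditional Seminorms]\label{lem:lattice}
If the seminorm on $\R^m$ is unconditional and $\|t(\omega)\|\le1$ for all $\omega$, then $\E\|\Rad t\|\le C\sqrt{\log(2m)}$.
\end{lemma}

\begin{proof}
Let $\sigma(z)\in\R^m$ be a norming functional for $(\Rad t)(z)$. Then
\[
 \E\|\Rad t\|=\sum_{j=1}^m\langle\hat\sigma_j,\hat t_j\rangle,\qquad\text{and}\qquad\sum_{j=1}^m|\sigma_j(z)||t_j(\omega)|\le1\quad\text{for all }z,\omega,
\]
where the inequality uses unconditionality. Split every $\sigma_j$ and $t_j$ into positive and negative parts. This gives $N=4m$ pairs $(f,g)$ of nonnegative functions with $\sum_{(f,g)}f(z)g(\omega)\le1$. It suffices to bound $\sum_{(f,g)}|\langle\hat f,\hat g\rangle|$.

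Extend $f$ and $g$ to $\R^q$ by composing with the coordinatewise sign. Let $G,G'$ be standard Gaussian vectors with correlation $\rho$. For each pair, put
\[
 A(\rho)=\E[f(G)g(G')],\qquad A=A(0),\qquad H=\log(1/A).
\]
Discard the pairs with $A=0$. Note that $\sum_{(f,g)}A(\rho)\le1$.

Let $\mu,\nu$ be the probability measures with densities $f/\E f$ and $g/\E g$ relative to the Gaussian measure $\gamma$. Since $\max f\cdot\max g\le1$, their relative entropies sum to at most $H$. The inequality of \citet{talagrand} transports $\gamma$ to a measure by a map whose mean squared displacement is at most twice the relative entropy. So there are maps $x\mapsto x+u(x)$ and $x\mapsto x+u'(x)$ that carry $\gamma$ to $\mu$ and $\nu$, with $\E|u|^2+\E|u'|^2\le2H$. Put $\tau=\langle\E u,\E u'\rangle$. Then
\[
 |\tau|\le H\qquad\text{and}\qquad A\tau=\tfrac2\pi\langle\hat f,\hat g\rangle .
\]

The density of $(G,G')$ relative to $\gamma\otimes\gamma$ is
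\[
 K_\rho(x,y)=(1-\rho^2)^{-q/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)} .
\]
By Jensen's inequality,
\[
 \frac{A(\rho)}{A}=\E\frac{K_\rho(G+u(G),G'+u'(G'))}{K_\rho(G,G')}
 \ge\exp\frac{2\rho\,\E\langle u(G),u'(G')\rangle-\rho^2(\E|u|^2+\E|u'|^2)}{2(1-\rho^2)} .
\]
The terms linear in $u$ or $u'$ have cancelled, because $\E[G\mid G']=\rho G'$ and $\E[G'\mid G]=\rho G$. Expanding in Hermite polynomials gives $|\E\langle u(G),u'(G')\rangle-\tau|\le|\rho|H$. Therefore
\[
 A(\rho)\ge A\exp\frac{\rho\tau-2\rho^2H}{1-\rho^2}.
\]

Take $\rho=1/(2\sqrt{\log N})\le1/2$. A pair with $A\ge N^{-2}$ has $2\rho^2H\le1$, so $A(\rho)+A(-\rho)\ge e^{-4/3}\rho A|\tau|$. These pairs contribute at most $2e^{4/3}/\rho$ to $\sum A|\tau|$. Every other pair has $A|\tau|\le A\log(1/A)\le\sqrt A\le1/N$, so together they contribute at most $1$.
\end{proof}

\section{Proofs}\label{apd:proofs}

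\subsection{Linearization}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
We use one elementary estimate repeatedly. Let $a$ be uniform in $B$, let $\delta\in\Z^p$, and let $Q$ be a function with $\|Q\|\le\Gamma$ on $B\cup(B+\delta)$. At most a fraction $\sum_i|\delta_i|/M^3$ of $B$ lies outside $B+\delta$, so
\begin{equation}\label{eq:shift}
 \|\E Q(a+\delta)-\E Q(a)\|\le\frac{2\Gamma}{M^3}\sum_i|\delta_i| .
\end{equation}

\paragraph{The operators.}
Fix $b\in B$. For all words $w$, let the $a_w$ be independent and uniform in $B$. Define
\[
 U_w=h_{|w|+1}\phi(a_w)\one_w,\qquad Z_\varnothing=\phi(b)+U_\varnothing,\qquad Z_{w+}=Z_{w-}=Z_w+U_{w+}+U_{w-}.
\]
Pointwise, $|U_w|\le pMh_{|w|}\one_w$. For a leaf $\omega$, put
\[
 H_\omega(x)=2^Jh_J^{-1}\big(F(x+h_J\one_\omega)-F(x)\big),\qquad t_b(\omega)=\E H_\omega(Z_\omega).
\]
Since $\|\one_\omega\|_{L_1}=2^{-J}$, we have $\|H_\omega\|\le1$. So $T_bx=\E_\omega[x(\omega)t_b(\omega)]$ defines a linear map of norm at most $1$. It does not depend on $\theta$.

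Every point at which we evaluate $F$ comes from $\phi(b)$ or some $Z_w$ by changing coefficients already present in it, each by an integer of size at most $(p+1)M^2\le M^3$. For $H_\omega$, this follows from
\begin{equation}\label{eq:leafstep}
 h_J\one_\omega=h_{J+1}\,\big(M^2\phi_1(\omega)\big)\,\phi_1\one_\omega .
\end{equation}
All these points therefore lie in $\mathcal G$.

Now fix $\theta$ and $v=\phi(\theta)$, so that $|v|\le p$ pointwise. For a word $w$ of length $j$, define the averaged derivative
\[
 g_w=h_j^{-1}\,\E\big[F(Z_w+h_jv\one_w)-F(Z_w)\big].
\]

\paragraph{Splitting a node.}
We claim that for $j=|w|<J$,
\begin{equation}\label{eq:split}
 \|g_w-g_{w+}-g_{w-}\|\le5p^22^{-j}/M .
\end{equation}
Write $Z=Z_{w+}=Z_{w-}$ and $h=h_{j+1}=h_j/M^2$.

First, we move the base point. Let $g'=h_j^{-1}\E[F(Z+h_jv\one_w)-F(Z)]$. Since $\|Z-Z_w\|_{L_1}\le pMh2^{-j}$, the Lipschitz condition gives
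\[
 \|g_w-g'\|\le2p2^{-j}/M .
\]

Second, we shorten the step. Let $Q(x)=h^{-1}(F(x+hv\one_w)-F(x))$, so that $\|Q\|\le p2^{-j}$. Telescoping gives $g'=M^{-2}\sum_{r=0}^{M^2-1}\E Q(Z+rhv\one_w)$. Adding $rhv\one_w$ to $Z$ shifts $a_w$ by $r\theta$. Condition on the other coefficients and apply \eqref{eq:shift}:
\[
 \|g'-\E Q(Z)\|\le2p^22^{-j}/M .
\]

Third, we split the step. Let $Q_\pm(x)=h^{-1}(F(x+hv\one_{w\pm})-F(x))$. Then $\|Q_\pm\|\le p2^{-j-1}$, $\E Q_\pm(Z)=g_{w\pm}$, and
\[
 Q(Z)=Q_+(Z)+Q_-(Z+hv\one_{w+}).
\]
Adding $hv\one_{w+}$ to $Z$ shifts $a_{w+}$ by $M^2\theta$. By \eqref{eq:shift},
\[
 \|\E Q(Z)-g_{w+}-g_{w-}\|\le p^22^{-j}/M .
\]
Adding the three errors proves \eqref{eq:split}.

\paragraph{The leaves.}
At a leaf, $v\one_\omega=v(\omega)\one_\omega$, and $v(\omega)$ is an integer of size at most $p$. By telescoping, $g_\omega$ equals $2^{-J}\operatorname{sign}(v(\omega))$ times a sum of $|v(\omega)|$ terms $\E H_\omega(Z_\omega+rh_J\one_\omega)$ with $|r|\le p$. By \eqref{eq:leafstep} and \eqref{eq:shift}, each term is within $2p/M$ of $t_b(\omega)$. Hence
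\[
 \|g_\omega-2^{-J}v(\omega)t_b(\omega)\|\le2p^22^{-J}/M .
\]
Sum this over all leaves, and sum \eqref{eq:split} over all other nodes. There are $2^j$ nodes at depth $j$, so
\begin{equation}\label{eq:root}
 \|g_\varnothing-T_bv\|\le(5J+2)p^2/M .
\end{equation}

\paragraph{The root.}
Now let $b$ vary, and put $\bar F(b)=\E F(\phi(b)+U_\varnothing)$. Then $\|\bar F(b)-F(\phi(b))\|\le pM$. The vector $g_\varnothing$ equals $g(b):=\bar F(b+\theta)-\bar F(b)$, and $\|g(b)\|\le p$. Telescoping once more,
\[
 \frac{\|F(\phi(b)+M^2v)-F(\phi(b))\|}{M^2}\le\frac{2p}{M}+\frac1{M^2}\sum_{r=0}^{M^2-1}\|g(b+r\theta)\| .
\]
Average over $b\in B$. Applying \eqref{eq:shift} to the real function $\|g\|$ gives $\E_b\|g(b+r\theta)\|\le\E_b\|g(b)\|+2p^2/M$. Together with \eqref{eq:root}, this proves \eqref{eq:lin} with additive error $(5J+6)p^2/M\le1$.
\end{proof}

\subsection{The Hard Set}

Call two points of $\Z^\Omega$ \emph{adjacent} if their $\ell_1$ distance is $1$. Paths below are sequences of adjacent points.

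\begin{lemma}[Contraction in Every Norm]\label{lem:hard}
For all integers $q\ge3$ and $s\ge1$, there are a finite set $\X_{q,s}\subset\Z^\Omega$ and a number $\Delta\ge4\cdot2^{qs}q^s$ with the following properties.
\begin{enumerate}
\item[(a)] $\log|\X_{q,s}|\le C_0s^2q^{s+1}\log q$, for an absolute constant $C_0\ge1$.
\item[(b)] Any two points are joined by a path in $\X_{q,s}$ of length at most $q^{12s}\Delta$.
\item[(c)] Let $\|\cdot\|$ be any seminorm on $\R^m$. Suppose $F\colon\X_{q,s}\to\R^m$ satisfies $\|F(x)-F(y)\|\le1$ for all adjacent $x,y$. Then some pair with $\|x-y\|_1=\Delta$ has
\[
 \|F(x)-F(y)\|\le\Delta\,\big(C\log(2m)/\sqrt q\,\big)^s .
\]
If $s=1$ and the seminorm is unconditional, the right side can be replaced by $C\Delta\sqrt{\log(2m)/q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=qs$ and $p=q^s$. Write $\omega\in\Omega$ as $(\omega^1,\dots,\omega^s)$ with blocks in $\{\pm1\}^q$. Take the $\phi_i$ to be the $p$ products $\omega^1_{i_1}\cdots\omega^s_{i_s}$. Then $24p\le M\le q^{6s}$. For $z\in\Omega$, define
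\[
 v_z(\omega)=\prod_{r=1}^s\langle z^r,\omega^r\rangle=\sum_i\phi_i(z)\phi_i(\omega).
\]
Each $v_z$ has the form required by Theorem~\ref{thm:lin}. A sum $S$ of $q$ independent signs has $\E S^2=q$ and $\E S^4\le3q^2$, so H\"older's inequality gives $\E|S|\ge\sqrt{q/3}$. Thus all $v_z$ have the same $L_1$ norm $\beta\ge(q/3)^{s/2}\ge1$.

The set $\mathcal G'=h_{J+1}^{-1}\mathcal G$ lies in $\Z^\Omega$. Its $\ell_1$ distances are $W=2^JM^{2J+2}$ times the $L_1$ distances of $\mathcal G$. Form $\X_{q,s}$ by adding one shortest lattice path between each pair of points of $\mathcal G'$. Put $\Delta=WM^2\beta$, which is at least $4\cdot2^{qs}q^s$.

Every function in $\mathcal G$ is bounded by $2pM^3(1+\sum_{j\ge0}h_{j+1})\le4pM^3$. So $\mathcal G'$ has diameter at most $8pM^3W$. It follows that $|\X_{q,s}|\le|\mathcal G|^2(8pM^3W+1)$, and \eqref{eq:size} gives (a). Any two points of $\X_{q,s}$ are joined by a path of length at most $24pM^3W\le M^2\Delta$, which gives (b).

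For (c), the added paths make $F$ a $1$-Lipschitz map on $\mathcal G'$. So $F_0(x)=W^{-1}F(x/h_{J+1})$ is $1$-Lipschitz on $\mathcal G$. Let $T_b$ be the operators that Theorem~\ref{thm:lin} gives for $F_0$. Let $t_b(\omega)=2^JT_b\one_\omega$, so that $\|t_b(\omega)\|\le1$. The function
\[
 z\longmapsto T_bv_z=\E_\omega\Big[t_b(\omega)\prod_{r=1}^s\langle z^r,\omega^r\rangle\Big]
\]
is obtained from $t_b$ by applying $\Rad$ in each of the $s$ blocks. Use Lemma~\ref{lem:pisier} in one block at a time, with the other blocks fixed and then averaged. This gives $\E_z\|T_bv_z\|\le K^s$ with $K=4\lceil\log_2(2m)\rceil$.

Average \eqref{eq:lin} over $z$. For some $b$ and $z$,
\[
 \|F_0(\phi(b)+M^2v_z)-F_0(\phi(b))\|\le M^2(K^s+1)\le2M^2K^s .
\]
The corresponding points of $\mathcal G'$ are at distance $\Delta$, and their images under $F$ are at distance at most $2\Delta K^s/\beta$. This is the first bound in (c). For the second, Lemma~\ref{lem:lattice} allows $K=C\sqrt{\log(2m)}$.
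\end{proof}

\subsection{From Standard Heads to Norms}

\begin{lemma}[Replacing a Head at One Scale]\label{lem:reduce}
Let $\X\subset\Z^\Omega$ be finite, with any two points joined by a path in $\X$ of length at most $R$. Let $d$ be a standard head of width $m$, and suppose $d(f(x),f(y))\le1$ for every ordered pair of adjacent points. For every $\eta>0$, there are $m'\le m^2(R/\eta+2)$, a seminorm on $\R^{m'}$, and a map $F\colon\X\to\R^{m'}$ such that
\begin{align*}
 \|F(x)-F(y)\|&\le2&&\text{for adjacent }x,y,\\
 \|F(x)-F(y)\|&\ge d(f(x),f(y))-m-2m^2\eta&&\text{for all }x,y .
\end{align*}
If $d$ is coordinatewise, the seminorm can be taken to be unconditional.
\end{lemma}

\begin{proof}
If $\Phi$ vanishes at a standard basis vector, it does not depend on that argument, and we delete the component. By rescaling the $\kappa_i$, we may assume that $\Phi$ equals $1$ at every standard basis vector. Then
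\begin{equation}\label{eq:phi}
 \max_i\xi_i\le\Phi(\xi)\le\Phi(\xi')+\sum_i(\xi_i-\xi_i')^+\qquad\text{for all }\xi,\xi'\in[0,\infty)^k .
\end{equation}

\paragraph{Removing the activations.}
Let $\sigma_i$ be the largest value of $d_i(f(x),f(y))$ over adjacent pairs. By \eqref{eq:phi}, $\kappa_i(\sigma_i)\le1$. If $\sigma_i=0$, the triangle inequality for $d_i$ shows that it vanishes on all encoded pairs, and we delete it. Otherwise put $\lambda_i=\kappa_i(\sigma_i)/\sigma_i$. Concavity and monotonicity give
\[
 \lambda_i\tau\le\kappa_i(\tau)\quad(0\le\tau\le\sigma_i),\qquad\qquad\kappa_i(\tau)\le1+\lambda_i\tau\quad(\tau\ge0).
\]
So $d'=\Phi(\lambda_1d_1,\dots,\lambda_kd_k)$ is at most $1$ on adjacent pairs, and is at least $d-m$ on all encoded pairs. By homogeneity, $\lambda_id_i$ is $d_i$ evaluated on the latents $\lambda_if(x)$.

\paragraph{Replacing the interval components.}
Cut the real line into cells $I$ of length $\eta$. For an interval component $d_i$ and $j\in S_i$, define the features $\chi_{I,j}(u)=|I\cap(-\infty,u_j]|$. Put
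\[
 \tilde d_i(u,v)=\sum_I\max_{j\in S_i}\big(\chi_{I,j}(v)-\chi_{I,j}(u)\big)^+=\sum_I\max_{j\in S_i}\big|I\cap[u_j,\max(u_j,v_j)]\big| .
\]
Each summand is at most the measure of the union of the intervals inside $I$. The two are equal if no endpoint lies in the interior of $I$, which holds for all but $2m$ cells. Hence $d_i-2m\eta\le\tilde d_i\le d_i$.

For $j\in S_i$, we have $(v_j-u_j)^+\le d_i(u,v)$. So $\lambda_if_j$ changes by at most $1$ between adjacent points, and its values lie in an interval of length $R$. At most $R/\eta+2$ of its features are nonconstant on $\X$, and we keep only those. For a component given by an asymmetric norm, keep the $m$ coordinates of $\lambda_if$ as its features. Let $F$ list the features of all components, so that $m'\le m^2(R/\eta+2)$.

\paragraph{The seminorm.}
Every component is now an asymmetric norm of a difference of features. Combining them with $\Phi$ gives an asymmetric norm $\Psi$ on $\R^{m'}$. By monotonicity and \eqref{eq:phi}, $\Psi(F(y)-F(x))$ is at most $1$ for adjacent pairs, and is at least $d(f(x),f(y))-m-2m^2\eta$ for all pairs. The seminorm $\|\xi\|=\Psi(\xi)+\Psi(-\xi)$ has the required properties.

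If $d$ is coordinatewise, then $\Psi$ is nondecreasing in each coordinate and $\Psi(\xi)=\Psi(\xi^+)$. In this case take $\|\xi\|=\Psi(|\xi|)$, with the absolute value taken coordinatewise. This is an unconditional seminorm, and it lies between $\Psi(\xi)$ and $\Psi(\xi)+\Psi(-\xi)$.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $f$ encodes $\X_{q,s}$ with distortion $D$ under a standard head of width $m$. We first show that
\begin{equation}\label{eq:qs}
 D\ge\Big(\frac{c\sqrt q}{\log(mq^s)}\Big)^s,\qquad\text{and}\qquad D\ge c\sqrt{\frac{q}{\log(mq)}}\quad\text{if $s=1$ and the head is coordinatewise.}
\end{equation}
For $c\le1/2$, both bounds are immediate if $D>q^s$. They also hold if $m>2^{qs}$, since $D\ge1$. So assume $D\le q^s$ and $m\le2^{qs}$. Then $m\le\Delta/(4D)$.

Absorb the scale $\lambda$ into $\Phi$. Apply Lemma~\ref{lem:reduce} with $R=q^{12s}\Delta$ and $\eta=\Delta/(8m^2D)$. It gives $m'\le10m^4q^{13s}$, and every pair at distance $\Delta$ satisfies
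\[
 \|F(x)-F(y)\|\ge\frac\Delta D-m-\frac{\Delta}{4D}\ge\frac{\Delta}{2D}.
\]
Lemma~\ref{lem:hard}(c), applied to $F/2$, now gives $1/(4D)\le(C\log(2m')/\sqrt q)^s$. In the coordinatewise case with $s=1$, it gives $1/(4D)\le C\sqrt{\log(2m')/q}$. Since $\log(2m')\le C\log(mq^s)$, this proves \eqref{eq:qs}.

Now fix $n$. For each $s$, let $q_s$ be the largest integer $q\ge3$ with $C_0s^2q^{s+1}\log q\le\frac12\log n$, if there is one. This happens for at most $\sqrt n$ values of $s$, and each $\X_{q_s,s}$ has at most $\sqrt n$ points. Let $\X_n$ be any $n$-point subset of $\ell_1$ that contains isometric copies of all these sets.

For fixed $s$ and large $n$, we have $q_s^s\le\log n$, and $q_s$ is at least $\Lambda_n^{1/(s+1)}$ times a positive constant depending only on $s$. Restricting the encoder to $\X_{q_s,s}$ and using \eqref{eq:qs} gives \eqref{eq:main} and \eqref{eq:maincoord}. The finitely many smaller values of $n$ are covered by decreasing the constants, because $D\ge1$ and $\log(m\log n)\ge1$.
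\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Solve \eqref{eq:main} with $s=1$, and \eqref{eq:maincoord}, for $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Here $\log(m\log n)=(\log n)^{o(1)}$. For each fixed $s$, \eqref{eq:main} gives $D(n,m)\ge(\log n)^{s/(2s+2)-o(1)}$. Since $s$ is arbitrary, the lower bound follows.

For the upper bound, every $n$-point subset of $\ell_1$ embeds into Euclidean space with distortion $O(\sqrt{\log n})$ \citep{cnr}. At a constant further loss, the dimension can be reduced to $O(\log n)$ \citep{jl}. At another constant loss, the image embeds into $\ell_1^{O(\log n)}$ \citep{flm}. Finally, the latents $(u,-u)$ with one coordinate per component make IQE-sum equal to the $\ell_1$ distance.
\end{proof}

\end{document}
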